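\documentclass{article}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{argmin}

\title{Nearly exact robustness certificates for sparse coding predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how accurately one can certify, in polynomial time, the robustness of a linear classifier acting on sparse codes. Certificates based on sparse local Lipschitzness stop at the encoder gap, and their validity rests on a restricted isometry constant that is hard to compute. We give a certificate, computed by convex quadratic programming, that is valid for every dictionary. If the dictionary happens to be a restricted isometry of suitable order with constant $\eta$, the certificate for nonnegative codes is within a factor $1+O(\eta^2)$ of the true robust radius, at every input and for every classifier. We prove that a factor $1+c\eta^2$ is NP-hard to achieve, so this accuracy is optimal. For signed codes the factor is $2/\sqrt3+O(\eta)$, up to an additive term of the order of the regularization parameter. Finally, we separate sparse coding from feedforward computation. A sparse coder and a one-hidden-layer ReLU network with the same random weights can compute nearly the same function and have the same constant robust radius. The first is then certified asymptotically exactly, while under the bipartite planted clique conjecture every efficient verifier loses a polynomial factor on the second.
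\end{abstract}

\section{Introduction}

Small perturbations of the input can change the predictions of modern classifiers \cite{szegedy}, and a large literature seeks to certify a radius within which this cannot happen. For ReLU networks the largest such radius is NP-hard to compute \cite{katz} and hard to approximate \cite{weng}. Exact verification stays hard when the weights are randomly perturbed \cite{soltanalian}. Practical verifiers therefore rely on Lipschitz bounds or convex relaxations \cite{raghunathan,chiu}. They rarely come with a bound on what they lose, and the loss can be large \cite{salman}.

Sparsity has been proposed as the structure that makes better certificates possible. Sulam, Muthukumar and Arora \cite{sma} certified classifiers built on a Lasso encoder. Muthukumar and Sulam \cite{ms} extended this analysis to all \emph{sparse local Lipschitz} (SLL) predictors, a class containing both Lasso encoders and ReLU networks. The method finds units that stay inactive throughout a ball, removes them, and bounds the Lipschitz constant of the remaining model.

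This approach meets two obstacles. First, the ball must be small enough for the removed units to stay inactive. For a unit-norm signal made of $k$ atoms of equal size, this limits the radius to order $1/\sqrt k$, even when the true radius is a constant. Second, the Lipschitz bound for the Lasso uses a restricted isometry constant, which is hard to compute \cite{bandeira} and hard to certify even for random dictionaries \cite{koiran,wbp}. Coherence and the Babel function are tractable substitutes, but for overcomplete dictionaries in dimension $d$ they become uninformative near $k=\sqrt d$.

We ask whether sparsity allows one to certify the \emph{true} robust radius, including at scales where an attack can change a constant fraction of the support. The answer depends on how the sparse representation is computed. It is positive for sparse coding and, under a planted clique assumption, negative for thresholding.

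\subsection{Outline}
Section~\ref{sec:setting} defines the predictors, and Section~\ref{sec:contrib} lists the results. Section~\ref{sec:cert} presents the certificate and its accuracy, and Section~\ref{sec:limits} gives the lower bounds. Section~\ref{sec:concl} discusses what remains open. Longer proofs appear in full in Appendix~\ref{app}.

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean and operator norms, and $\sigma(z)=\max\{z,0\}$ for the entrywise ReLU. A vector is $k$-sparse if it has at most $k$ \emph{nonzero} entries. The restriction of a vector $v$ to an index set $T$ is $v_T$. A dictionary $W\in\R^{d\times p}$ has unit-norm columns $w_i$, called atoms, column submatrices $W_T$, and Gram matrix $G=W^\top W$. It has the restricted isometry property (RIP) of order $k$ with constant $\eta$ if $\norm{W_T^\top W_T-I}\le\eta$ whenever $|T|\le k$. The letter $C$ denotes an absolute constant that may change between occurrences.

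\section{Robust Supervised Sparse Coding}\label{sec:setting}

Fix $\lambda>0$. The codes of an input $x\in\R^d$ are the elements of
\begin{equation}\label{eq:lasso}
\Phi(x):=\argmin_{\alpha\in\cC}\ \tfrac12\norm{x-W\alpha}^2+\lambda\norm{\alpha}_1 .
\end{equation}
The \emph{nonnegative} encoder has $\cC=\R^p_{\ge0}$ and is the counterpart of a ReLU layer. The \emph{signed} encoder has $\cC=\R^p$. A predictor applies an affine classifier to the code \cite{mairal}.

Define the \emph{slack} of a number $z$ to be $\lambda-z$ in the nonnegative case and $\lambda-|z|$ in the signed case. Let $\cP$ be the polyhedron of all $r\in\R^d$ for which every $\ip{w_i}{r}$ has nonnegative slack. The duality gap of a pair $(\alpha,r)\in\cC\times\cP$ is
\[
D(\alpha,r):=\sum_i\big(\lambda|\alpha_i|-\alpha_i\ip{w_i}{r}\big),
\]
a sum of nonnegative terms. The optimality conditions of \eqref{eq:lasso} read
\begin{equation}\label{eq:kkt}
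\alpha\in\Phi(x)\iff \alpha\in\cC,\quad r:=x-W\alpha\in\cP,\quad D(\alpha,r)=0 .
\end{equation}
All codes of $x$ share the same residual $r$. Since $\ip{W\alpha}{r}\ge0$, both $\norm{r}$ and $\norm{W\alpha}$ are at most $\norm{x}$. Throughout, $\alpha^0$ and $r^0$ denote a code and the residual of the input $x$ being certified.

\subsection{Adversarial Robustness}
The codes at which a given competing class scores at least as high as the predicted class form a half-space $\cU=\{\alpha:\ip{a}{\alpha}+b\le0\}$. The robust radius is
\[
\nu^*(x):=\inf\{\norm{x'-x}:\ \Phi(x')\cap\cU\ne\emptyset\}.
\]
We treat one competitor, since for several classes one takes the minimum over them. Nothing is assumed about $(a,b)$, which may depend on $W$ and on the data. A verifier is \emph{sound} if the radius it reports never exceeds the robust radius, whatever the weights.

\subsection{Encoder Gaps and Restricted Isometry}
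The gap $\tau_i$ of atom $i$ at $x$ is the slack of $\ip{w_i}{r^0}$. For $\tau>0$ let $J_\tau=\{i:\tau_i<\tau\}$, a set that contains the support of $\alpha^0$. The certificates of \cite{sma,ms} reduce the model to such a set and are capped at half the smallest gap outside it. For the signed encoder studied there, they never exceed $\lambda/2$. We use the gaps to state when our certificate is accurate.

\begin{definition}[Regular dictionary]\label{def:reg}
Let $\eta\le1/2$. The dictionary is $(\eta,\bar\nu)$-regular at $x$ if there are $\tau>0$ and a positive integer
$t\ge|J_\tau|+500\,\bar\nu^2/\tau^2$
such that $W$ has the RIP of order $4t$ with constant $\eta$.
\end{definition}

Regularity does not require a generative model for $x$. The RIP of order $4\lceil2010\,\bar\nu^2/\lambda^2\rceil$ implies $(\eta,\bar\nu)$-regularity at \emph{every} $x$ with $\norm{x}\le\bar\nu$ (Appendix~\ref{app:rip}). With high probability, a random sign dictionary has the RIP of order $4t$ with $\eta=O(\sqrt{t\log p/d})$ \cite{baraniuk}.

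\section{Contributions}\label{sec:contrib}

We first give a convex quadratic program that certifies any sparse coding predictor (Theorem~\ref{thm:sound}). Its validity needs no assumption on the dictionary, and it also covers inexact solvers such as unrolled networks.

Our main result, Theorem~\ref{thm:main}, shows that the certificate is nearly exact for regular dictionaries. For nonnegative codes a branched version loses a factor $1+O(\eta^2)$. For signed codes the single program loses a factor $2/\sqrt3+O(\eta)$ and an additive $O(\lambda)$. The proof turns the solution of the program into an attack of almost the same size. For random dictionaries the guarantee extends to codes with order $d/\log p$ active atoms, far past the range in which the RIP is known to be certifiable. As a consequence, one can efficiently learn a classifier whose \emph{certified} error competes with the best \emph{true} robust hinge risk (Corollary~\ref{cor:learn}).

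We then prove two lower bounds. Theorem~\ref{thm:np} shows that the loss of order $\eta^2$ is unavoidable unless $\mathrm{P}=\mathrm{NP}$. Theorem~\ref{thm:sep} shows that the positive result does not carry over to ReLU networks, even when they are equally sparse and compute almost the same function. In that example a coherence bound is nearly optimal among all efficient verifiers, assuming the bipartite planted clique conjecture.

\section{Certified Robustness}\label{sec:cert}

By \eqref{eq:kkt}, the squared robust radius is the infimum of $\norm{W\alpha+r-x}^2$ over $\alpha\in\cC\cap\cU$ and $r\in\cP$, subject to $D(\alpha,r)=0$. Only the last constraint is nonconvex. We replace it with a penalty.

\subsection{A Convex Certificate}

\begin{definition}[Certified radius]\label{def:cert}
For $(\alpha,r)\in\cC\times\cP$ let
\begin{equation}\label{eq:Q}
Q_x(\alpha,r):=\norm{W\alpha+r-x}^2+4D(\alpha,r).
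\end{equation}
The certified radius is given by $\nu_0(x)^2:=\min\{Q_x(\alpha,r):\alpha\in\cC\cap\cU,\ r\in\cP\}$.
\end{definition}

The weight $4$ reverses the sign of the bilinear term inside the square, so the penalized objective is still convex.

\begin{lemma}\label{lem:id}
For all $(\alpha,r)\in\cC\times\cP$,
\begin{align}
Q_x(\alpha,r)&=\norm{x+W\alpha-r}^2+4\lambda\norm{\alpha}_1-4\ip{x}{W\alpha}\label{eq:convex}\\
&=\norm{W(\alpha-\alpha^0)-(r-r^0)}^2+4D(\alpha,r^0)+4D(\alpha^0,r).\label{eq:energy}
\end{align}
In particular, $\nu_0(x)^2$ is the value of a convex quadratic program.
\end{lemma}
\begin{proof}
Use $\norm{f+g}^2=\norm{f-g}^2+4\ip fg$. Taking $f=W\alpha$ and $g=r-x$ gives \eqref{eq:convex}. For \eqref{eq:energy}, take $f=W(\alpha-\alpha^0)$ and $g=r-r^0$. Since $D(\alpha^0,r^0)=0$, we have $\ip fg=D(\alpha,r^0)+D(\alpha^0,r)-D(\alpha,r)$.
\end{proof}

\begin{theorem}\label{thm:sound}
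For every dictionary and input, $\nu_0(x)\le\nu^*(x)$. More generally, suppose that $\alpha\in\cC$ is within $\epsilon$ of the optimal value of \eqref{eq:lasso} at an input $x'$ with $\norm{x'-x}+2\sqrt\epsilon<\nu_0(x)$. Then $\alpha\notin\cU$.
\end{theorem}
\begin{proof}
Let $\alpha'$ and $r'$ be a code and the residual of $x'$, and put $f=W(\alpha-\alpha')$. Expanding \eqref{eq:lasso} shows that the excess objective of $\alpha$ equals $\frac12\norm f^2+D(\alpha,r')$. Hence
\[
\sqrt{Q_x(\alpha,r')}\le\norm{x'-x}+\sqrt{\norm f^2+4D(\alpha,r')}\le\norm{x'-x}+2\sqrt\epsilon<\nu_0(x),
\]
so $\alpha\notin\cU$. The first claim is the case $\epsilon=0$.
\end{proof}

For example, consider the depth-$K$ ReLU network that starts from zero and iterates
\begin{equation}\label{eq:ista}
\alpha\leftarrow\sigma\big(\alpha+\norm W^{-2}(W^\top(x'-W\alpha)-\lambda\one)\big).
\end{equation}
Its excess objective is at most $\norm W^2\norm{\alpha'}^2/(2K)$ \cite{beck}, and $\norm{\alpha'}\le\norm{x'}^2/(2\lambda)$. At polynomial depth it is therefore certified at essentially the same radius.

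\subsubsection{Branching on a few atoms}
For the nonnegative encoder we also use a refinement. Order the atoms so that $\tau_1\ge\dots\ge\tau_p$. A \emph{branch of level $q$} is indexed by a set $H$ of at most $q$ atoms. Its free set is $F=\{i:i>\max H\}$ if $|H|=q$, where $\max\emptyset=0$, and $F=\emptyset$ otherwise. The branch consists of the pairs $(\alpha,r)\in\cC\times\cP$ with
\[
\supp\alpha\subseteq H\cup F,\qquad \ip{w_i}{r}=\lambda\quad(i\in H).
\]
Let $\nu_q(x)^2$ be the minimum of $Q_x$ over all pairs in these branches with $\alpha\in\cU$. It is computed by at most $(p+1)^q$ convex programs. Level $0$ recovers Definition~\ref{def:cert}, and it is the only level we use for signed codes.

Every pair with $D(\alpha,r)=0$ lies in some branch: take $H$ to be the first $q$ atoms of $\supp\alpha$, or the whole support if it is smaller. Thus $\nu_0\le\nu_q\le\nu^*$ for every dictionary.

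\subsection{Tightness of the Certificate}

\begin{theorem}\label{thm:main}
Let $W$ be $(\eta,\bar\nu)$-regular at $x$, and suppose that $\nu:=\nu_q(x)\le\bar\nu$. Then
\[
\nu\le\nu^*(x)\le R(\nu),
\]
where $R$ is as follows.
\begin{enumerate}
\item[(i)] For the nonnegative encoder and $q\ge1$,
\[R(\nu)^2=(1+172\eta^2+63/q)\,\nu^2.\]
\item[(ii)] For the nonnegative encoder and $q=0$, provided $\tau_{\max}:=\max_i\tau_i\le2\bar\nu$,
\[R(\nu)^2=(1+172\eta^2)\,\nu^2+42\,\tau_{\max}^2.\]
\item[(iii)] For the signed encoder and $q=0$, provided $\lambda\le\bar\nu$,
\[R(\nu)=(2/\sqrt3+C\eta)\,\nu+C\lambda.\]
If the minimizer satisfies $\alpha_i\alpha_i^0\ge0$ for all $i$, one may take $R(\nu)^2=(1+C\eta^2)\nu^2+C\lambda^2$.
\end{enumerate}
In each case an adversarial input within distance $R(\nu)$ can be computed from the minimizer in polynomial time.
\end{theorem}

The verifier never computes $\eta$. The RIP is used only to prove that its answer is good. The theorem follows by applying the next lemma to a minimizer.

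\begin{lemma}[Rounding]\label{lem:round}
Let $W$ be $(\eta,\bar\nu)$-regular at $x$, and consider any of the cases (i)--(iii). Let $(\alpha,r)$ lie in a branch of level $q$, with $Q_x(\alpha,r)\le\nu^2\le\bar\nu^2$. For every $a\in\R^p$ there is an input $x'$ with a unique code $\alpha'$, which is $t$-sparse, such that
\[
\ip a{\alpha'}\le\ip a\alpha\qquad\text{and}\qquad\norm{x'-x}\le R(\nu).
\]
\end{lemma}

\noindent\textit{Proof sketch.}
Consider nonnegative codes and write $c=W^\top r$. An atom violates \eqref{eq:kkt} when $\alpha_i>0$ and $c_i<\lambda$. Adding the same number $m_i$ to $\alpha_i$ and $c_i$ repairs it, either with $m_i=-\alpha_i$ or with $m_i=\lambda-c_i$. For orthonormal atoms this move leaves $W\alpha-r$ fixed, so by \eqref{eq:convex} it changes $Q_x$ linearly. The two choices can be balanced so that both this change and the change in $\ip a\alpha$ cancel, up to three atoms.

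For a general dictionary the moves interfere through $(G-I)m$. A correction to $r$ of norm $O(\eta\nu)$ removes the interference exactly on all atoms with small slack. The first-order cost of the correction is again linear in $m$, so it can be balanced too. Only its squared norm remains. The full proof is in Appendix~\ref{app:round}.

\subsection{Learning a Certified Classifier}
Lemma~\ref{lem:round} holds for all $a$ at once, so it can be used during training. For a distribution of pairs $(x,y)$ with $\norm x\le1$ and $y\in\{\pm1\}$, define the true robust hinge risk
\[
L_\nu(a):=\mathbb E\ \sup\big\{\sigma(1-y\ip a\alpha):\ \alpha\in\Phi(x'),\ \norm{x'-x}\le\nu\big\}.
\]

\begin{corollary}\label{cor:learn}
Consider the nonnegative encoder with a dictionary that has the RIP of order $4\lceil2010/\lambda^2\rceil$ with constant $\eta\le1/2$. Fix $q\ge1$, $\nu\le1$ and $M>0$, and let $\nu'=R(\nu)$ as in (i). One pass of projected stochastic subgradient descent over $N$ i.i.d.\ samples, solving at most $(p+1)^q$ convex programs per sample, returns $\hat a$ with
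\[
\mathbb E\,\Pr\big[\text{the label $y$ is not certified for $\hat a$ at radius }\nu\big]\le\min_{\norm a\le M}L_{\nu'}(a)+\frac{\sqrt2(1+\nu')M}{\sqrt N}.
\]
\end{corollary}
\begin{proof}
Let $K(x)$ be the set of $\alpha$ that occur in a pair of some level-$q$ branch with $Q_x\le\nu^2$. The loss $\sup_{\alpha\in K(x)}\sigma(1-y\ip a\alpha)$ is convex in $a$, and it is at least one whenever certification fails. By Lemma~\ref{lem:round} its expectation is at most $L_{\nu'}(a)$.

For $\alpha\in K(x)$, the same lemma with $a=-\alpha$ gives $\norm\alpha\le\norm{\alpha'}\le\sqrt2\norm{W\alpha'}\le\sqrt2(1+\nu')$. This bounds the Lipschitz constant of the loss. For a convex $\Lambda$-Lipschitz loss on a ball of radius $M$, the averaged iterate has expected excess risk at most $\Lambda M/\sqrt N$ \cite[Chapter 14]{ssbd}.
\end{proof}

\subsection{Discussion}

\paragraph{Convex Hull Perspective}
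An SLL certificate needs a single reduced model for the whole ball. Ours allows each perturbation its own support. By \eqref{eq:energy}, a perturbation of size $\nu$ produces a code with $\sum_i\tau_i|\alpha_i|\le\nu^2/4$. The gaps thus act as prices that are charged against a common budget.

By Theorem~\ref{thm:sound} and Lemma~\ref{lem:round}, the convex set $\{\alpha:\min_rQ_x(\alpha,r)\le\nu^2\}$ lies between the convex hull of the codes reachable at radius $\nu$ and that of the codes reachable at radius $R(\nu)$. The robustness of a linear classifier depends only on this hull.

\paragraph{Comparison to Related Work}
The closest results are the certificates of \cite{sma,ms}, whose validity requires a bound on $\eta$ and whose radius is at most $\lambda/2$. Stability theorems for sparse recovery \cite{crt,romano} can reach larger radii. They assume a sparse generative model together with the RIP or low coherence, and they do not approximate the radius of a given classifier at a given input.

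Semidefinite and interval methods are available for equilibrium models \cite{chen,weikolter}. Zhang \cite{zhang} gives conditions for tightness of a semidefinite relaxation with one hidden layer, and Awasthi et al.\ \cite{awasthi} give approximation guarantees for quadratic classifiers. We know of no earlier approximation guarantee for the robust radius of a sparse coding predictor.

Several ingredients are classical. Duality gap penalties are used in bilevel programming \cite{anandalingam}, and the terms of \eqref{eq:energy} are Bregman distances as in \cite{burger}. The correction step is a form of the dual certificate of Cand\`es and Tao \cite{ct}. The balancing step is a Shapley--Folkman argument \cite{aubin}, and the branching follows partial enumeration for the knapsack problem \cite{sahni}.

\section{Computational Limits}\label{sec:limits}

\subsection{Optimality of the Approximation Factor}

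\begin{theorem}\label{thm:np}
There is an absolute constant $c_0>0$ such that the following holds for every $\eta\in(0,1/2]$. It is NP-hard to approximate the robust radius of a nonnegative sparse coding predictor within a factor $1+c_0\eta^2$, even when $\norm{G-I}\le\eta$.
\end{theorem}

The proof, in Appendix~\ref{app:np}, encodes independent sets as cheapest attacks. A dictionary with $\norm{G-I}\le\eta$ is regular at every input and radius. Taking $q=\lceil\eta^{-2}\rceil$ in Theorem~\ref{thm:main}, we conclude that for each fixed $\eta$ the best polynomial-time approximation factor is $1+\Theta(\eta^2)$, unless $\mathrm P=\mathrm{NP}$.

\subsection{Certified Robustness for Feedforward Encoders}

We now compare two predictors with identical weights, one using the nonnegative encoder and the other a single ReLU layer:
\[
h_{\rm sc}(x')=\ip a{\Phi(x')},\qquad h_{\rm ff}(x')=\ip a{\sigma(W^\top x'-\lambda\one)}.
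\]
Fix $\gamma\in(1/2,1)$ and set $k=\lceil d^\gamma\rceil$, $p=2d^2$ and $\lambda=1/(4\sqrt k)$. The entries of $W$ are independent and uniform in $\{\pm1/\sqrt d\}$. Each class owns half of the atoms: $a_i=1/\sqrt k$ for $i\le p/2$, and $a_i=-1/\sqrt k$ otherwise. The input is $x=k^{-1/2}\sum_{i\le k}w_i$, and an attack must make the output nonpositive. We use the following form of the bipartite planted clique conjecture \cite{brennan}.

\begin{assumption}\label{ass}
Let $n_1,n_2$ be polynomially related, and let $k_1=o(\sqrt{n_1})$ and $k_2=o(\sqrt{n_2})$. Every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing a uniform $n_1\times n_2$ sign matrix from one in which a uniformly chosen $k_1\times k_2$ submatrix is set to $+1$.
\end{assumption}

\begin{theorem}\label{thm:sep}
The following hold with probability $1-o(1)$ as $d\to\infty$.
\begin{enumerate}
\item[(i)] $\sup_{\norm{x'}\le3}|h_{\rm sc}(x')-h_{\rm ff}(x')|=o(1)$, and both predictors have robust radius $1/\sqrt2+o(1)$ at $x$.
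\item[(ii)] For $h_{\rm sc}$, the certified radius is $\nu_0(x)=1/\sqrt2+o(1)$.
\item[(iii)] For $h_{\rm ff}$, a sound verifier based on coherence certifies radius $\Omega\big((d/\log d)^{1/4}/\sqrt k\big)$.
\end{enumerate}
Moreover, under Assumption~\ref{ass} and for every $\epsilon>0$, any sound polynomial-time verifier certifies $h_{\rm ff}$ at radius $d^{1/4+\epsilon}/\sqrt k$ with probability only $o(1)$.
\end{theorem}

The proof is in Appendix~\ref{app:sep}. The loss for $h_{\rm ff}$ approaches $d^{1/4}$ as $\gamma\to1$. A hidden group of correlated atoms can be switched on together at little cost in a ReLU layer, and a sound verifier must rule this out. In a sparse coder such atoms compete to explain the same perturbation, and the budget in \eqref{eq:energy} holds however they are correlated.

Up to a positive scale, $h_{\rm ff}$ is the depth-one truncation of \eqref{eq:ista}. In this example, adding layers therefore turns a hard verification problem into an easy one. The proof also shows that the signed encoder has robust radius $1/\sqrt2+o(1)$ here. Theorem~\ref{thm:main}(iii) then gives a certified radius of at least $\sqrt{3/8}-o(1)$, whereas the SLL certificate is at most $1/(8\sqrt k)$ even when $\eta$ is known.

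\paragraph{Comparison to Related Work}
Planted cliques were used to show that the RIP is hard to certify in \cite{koiran,wbp}. Goldwasser et al.\ \cite{goldwasser} used sparse principal components to hide backdoors in one-hidden-layer ReLU networks. Our lower bound for $h_{\rm ff}$ relies on the same mechanism, and the new point is that sparse coding escapes it. Romano et al.\ \cite{romano} obtained better stability bounds for basis pursuit than for thresholding. In Theorem~\ref{thm:sep} the two are equally robust and differ only in what can be certified.

\section{Conclusions}\label{sec:concl}

For nonnegative sparse coding over a regular dictionary, efficient certification costs a factor $1+\Theta(\eta^2)$, and regularity itself never has to be verified. A ReLU layer can be just as sparse and just as robust and still, conditionally, admit no comparable certificate.

Our guarantees concern Euclidean perturbations and a single coding layer. The constants are not optimized, and we have not evaluated the certificate on learned dictionaries, which need not be regular. For signed codes we do not know whether a sound efficient verifier can avoid the constant factor caused by sign reversals. Extensions to group sparsity, convolutional dictionaries and several layers are also open.

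\begin{thebibliography}{99}\small
\bibitem{anandalingam} G. Anandalingam and D. J. White. A solution method for the linear static Stackelberg problem using penalty functions. \emph{IEEE Trans. Automat. Control}, 1990.
\bibitem{aubin} J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. \emph{Math. Oper. Res.}, 1976.
\bibitem{awasthi} P. Awasthi, A. Dutta, and A. Vijayaraghavan. On robustness to adversarial examples and polynomial optimization. \emph{NeurIPS}, 2019.
\bibitem{bandeira} A. S. Bandeira, E. Dobriban, D. G. Mixon, and W. F. Sawin. Certifying the restricted isometry property is hard. arXiv:1204.1580.
\bibitem{baraniuk} R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. \emph{Constr. Approx.}, 2008.
\bibitem{beck} A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2009.
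\bibitem{brennan} M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}, 2020.
\bibitem{burger} M. Burger and S. Osher. Convergence rates of convex variational regularization. \emph{Inverse Problems}, 2004.
\bibitem{crt} E. Cand\`es, J. Romberg, and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. \emph{Comm. Pure Appl. Math.}, 2006.
\bibitem{ct} E. Cand\`es and T. Tao. Decoding by linear programming. \emph{IEEE Trans. Inform. Theory}, 2005.
\bibitem{chen} T. Chen, J.-B. Lasserre, V. Magron, and E. Pauwels. Semialgebraic representation of monotone deep equilibrium models and applications to certification. \emph{NeurIPS}, 2021.
\bibitem{chiu} H.-M. Chiu, H. Chen, H. Zhang, and R. Y. Zhang. SDP-CROWN: Efficient bound propagation for neural network verification with tightness of semidefinite programming. \emph{ICML}, 2025.
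\bibitem{chlebik} M. Chleb\'ik and J. Chleb\'ikov\'a. Complexity of approximating bounded variants of optimization problems. \emph{Theoret. Comput. Sci.}, 2006.
\bibitem{goldwasser} S. Goldwasser, M. P. Kim, V. Vaikuntanathan, and O. Zamir. Planting undetectable backdoors in machine learning models. \emph{FOCS}, 2022.
\bibitem{katz} G. Katz, C. Barrett, D. Dill, K. Julian, and M. Kochenderfer. Reluplex: An efficient SMT solver for verifying deep neural networks. \emph{CAV}, 2017.
\bibitem{koiran} P. Koiran and A. Zouzias. Hidden cliques and the certification of the restricted isometry property. arXiv:1211.0665.
\bibitem{mairal} J. Mairal, F. Bach, and J. Ponce. Task-driven dictionary learning. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 2012.
\bibitem{ms} R. Muthukumar and J. Sulam. Adversarial robustness of sparse local Lipschitz predictors. arXiv:2202.13216.
\bibitem{raghunathan} A. Raghunathan, J. Steinhardt, and P. Liang. Semidefinite relaxations for certifying robustness to adversarial examples. \emph{NeurIPS}, 2018.
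\bibitem{romano} Y. Romano, A. Aberdam, J. Sulam, and M. Elad. Adversarial noise attacks of deep learning architectures: Stability analysis via sparse-modeled signals. \emph{J. Math. Imaging Vision}, 2020.
\bibitem{sahni} S. Sahni. Approximate algorithms for the 0/1 knapsack problem. \emph{J. ACM}, 1975.
\bibitem{salman} H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, and P. Zhang. A convex relaxation barrier to tight robustness verification of neural networks. \emph{NeurIPS}, 2019.
\bibitem{ssbd} S. Shalev-Shwartz and S. Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.
\bibitem{soltanalian} M. Soltanalian. Random parameter noise does not make exact ReLU verification easy. arXiv:2607.14375.
\bibitem{sma} J. Sulam, R. Muthukumar, and R. Arora. Adversarial robustness of supervised sparse coding. \emph{NeurIPS}, 2020.
\bibitem{szegedy} C. Szegedy et al. Intriguing properties of neural networks. \emph{ICLR}, 2014.
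\bibitem{wbp} T. Wang, Q. Berthet, and Y. Plan. Average-case hardness of RIP certification. \emph{NeurIPS}, 2016.
\bibitem{weikolter} C. Wei and J. Z. Kolter. Certified robustness for deep equilibrium models via interval bound propagation. \emph{ICLR}, 2022.
\bibitem{weng} T.-W. Weng et al. Towards fast computation of certified robustness for ReLU networks. \emph{ICML}, 2018.
\bibitem{zhang} R. Y. Zhang. On the tightness of semidefinite relaxations for certifying robustness to adversarial examples. \emph{NeurIPS}, 2020.
\end{thebibliography}

\appendix
\section{Missing Proofs}\label{app}

\subsection{Consequences of Restricted Isometry}\label{app:rip}

Let $W$ have the RIP of order $4t$ with constant $\eta\le1/2$.

\paragraph{Counting}
Suppose that $\norm{f_B}\le M$ whenever $|B|\le t$, and that $t\ge M^2/\theta^2$. Then at most $M^2/\theta^2$ entries of $f$ exceed $\theta$ in absolute value. Indeed, $t$ such entries would give $M^2>t\theta^2$, so there are fewer than $t$ and we may take $B$ to be all of them.

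This applies to $f=W^\top\xi$ with $M^2=\frac32\norm\xi^2$. Taking $\xi=r^0$ and $\theta=\lambda/2$ gives $|J_{\lambda/2}|\le6\bar\nu^2/\lambda^2$ when $\norm x\le\bar\nu$ and $t\ge2010\,\bar\nu^2/\lambda^2$. This proves the claim after Definition~\ref{def:reg}.

\medskip
Let $\norm v_*$ be the infimum of $\sum_j\norm{v^j}$ over decompositions $v=\sum_jv^j$ into $2t$-sparse vectors. Applying the RIP to each pair of summands gives
\begin{equation}\label{eq:bil}
|\ip v{(G-I)v'}|\le\eta\norm v_*\norm{v'}_*\qquad\text{for all }v,v'\in\R^p.
\end{equation}

\begin{lemma}\label{lem:rip}
Let $|T|\le t$ and $v\in\R^p$.
\begin{enumerate}
\item[(a)] $\norm v_*\le\norm v+\norm{v_{T^c}}_1/\sqrt t$ and $\norm v_*\le\sqrt2\norm{Wv}+3\norm{v_{T^c}}_1/\sqrt t$.
\item[(b)] There is $\zeta\in\R^d$ with $\norm\zeta\le\sqrt2\eta\norm v_*$ such that $(G-I)v-W^\top\zeta$ vanishes on $T$ and has all entries at most $3\eta\norm v_*/\sqrt t$ in absolute value.
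\end{enumerate}
\end{lemma}
\begin{proof}
(a) Split $T^c$ into blocks $T_1,T_2,\dots$ of size $t$ in decreasing order of $|v_i|$. Each entry in a block is at most the average magnitude in the preceding block, so $\sum_{j\ge2}\norm{v_{T_j}}\le\beta:=\norm{v_{T^c}}_1/\sqrt t$. Thus $\norm v_*\le\norm{v_{T\cup T_1}}+\beta$, which gives the first bound. The second follows from
\[
\sqrt{1-\eta}\,\norm{v_{T\cup T_1}}\le\norm{Wv}+\sqrt{1+\eta}\,\beta .
\]

(b) Put $M=\eta\norm v_*$ and consider the compact convex set
\[
\{W^\top\zeta+z:\ \norm\zeta\le\sqrt2M,\ z_T=0,\ \norm z_\infty\le3M/\sqrt t\}.
\]
Its support function at $y$ is $M(\sqrt2\norm{Wy}+3\norm{y_{T^c}}_1/\sqrt t)$. By (a) and \eqref{eq:bil}, this is at least $\ip y{(G-I)v}$ for every $y$. The set therefore contains $(G-I)v$.
\end{proof}

\subsection{Proof for Lemma~\ref{lem:round} and Theorem~\ref{thm:main}}\label{app:round}

Take $\tau$ and $t$ from Definition~\ref{def:reg}, so that $\sqrt t\ge22\bar\nu/\tau$. Write $J=J_\tau$, and let $H,F$ describe the branch. In the signed case, change the signs of atoms, and of the corresponding entries of $a$ and $\alpha^0$, so that $\alpha\ge0$.

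Replace $r$ by the minimizer of $Q_x(\alpha,\cdot)$ in the branch. By \eqref{eq:convex}, $r$ is then the projection of $x+W\alpha$ onto a face of $\cP$. With $c=W^\top r$, it follows that
\begin{equation}\label{eq:y}
x+W\alpha-r=Wy
\end{equation}
for a vector $y$ supported on the atoms where $c_i$ has zero slack. In the signed case, each nonzero $y_i$ has the sign of $c_i$. Put $c^0=W^\top r^0$ and $\xi=r-r^0$.

\paragraph{Step 1: Localization}
By \eqref{eq:Q} and \eqref{eq:energy}, both vectors $W(\alpha-\alpha^0)\pm\xi$ have norm at most $\nu$. The same identities give
\begin{equation}\label{eq:basic}
\norm\xi\le\nu,\qquad D(\alpha,r)\le\frac{\nu^2}4,\qquad\norm{\alpha_{J^c}}_1\le\frac{D(\alpha,r^0)}\tau\le\frac{\nu^2}{4\tau}\le\frac{\nu\sqrt t}{80}.
\end{equation}
Let $U_0=J\cup\{i:|\ip{w_i}\xi|>\tau/2\}$. By counting, $|U_0|\le|J|+6\nu^2/\tau^2$. Outside $U_0$ the slack of $c_i$ is at least $\tau/2$. Hence $U_0$ contains $H$ and the supports of $y$ and $\alpha^0$.

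Define $v=y-2\alpha^0$, $z=\alpha-\alpha^0-v$ and $e=(G-I)z$. By \eqref{eq:y}, $Wv=W(\alpha-\alpha^0)-\xi$ and $Wz=\xi$. The vector $v$ is supported on $U_0$, and $z$ agrees with $\alpha$ outside $U_0$. Lemma~\ref{lem:rip}(a) and \eqref{eq:basic} give $\norm z_*\le2\nu$. Therefore
\begin{equation}\label{eq:ve}
\norm v\le\frac\nu{\sqrt{1-\eta}}\le(1+\eta)\nu,\qquad\norm{e_B}\le2\eta\nu\quad\text{whenever }|B|\le2t .
\end{equation}
Since $c-c^0=Gz=z+e$, we obtain the coordinatewise identity
\begin{equation}\label{eq:chi}
c+y=\chi+\alpha,\qquad\text{where }\chi:=c^0+\alpha^0+e .
\end{equation}
Let $U=U_0\cup\{i:|e_i|>\tau/2\}$. By counting, $|U|\le|J|+10\nu^2/\tau^2$. For $i\notin U$ we have $c_i=\chi_i+\alpha_i$, and both $c_i$ and $\chi_i$ have slack at least $\tau/2$.

In the nonnegative case, let $\omega=\max_{i\in F}\tau_i$, with $\omega=0$ if $F=\emptyset$. For $q=0$ we have $\omega=\tau_{\max}$. For $q\ge1$ and $F\ne\emptyset$, each of the $q$ atoms of $H\subseteq U_0$ has $\ip{w_i}\xi=\tau_i\ge\omega$. The RIP then gives
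\begin{equation}\label{eq:omega}
\omega^2\le\frac{3\nu^2}{2q}.
\end{equation}
In either case $\omega\le2\bar\nu$.

\paragraph{Step 2: Two repairs for each atom}
Call atom $i$ \emph{fractional} if $\alpha_i>0$ and $c_i<\lambda$. Only these atoms contribute to $D(\alpha,r)$. For such an atom, put $\kappa_i=0$ in the nonnegative case and $\kappa_i=\sigma(-\lambda-\chi_i)$ in the signed case. We claim that $-\kappa_i\le y_i\le0$. Indeed, $y_i\ne0$ is possible only in the signed case with $c_i=-\lambda$. Then $y_i<0$, and \eqref{eq:chi} gives $y_i=\chi_i+\lambda+\alpha_i\ge-\kappa_i$.

Define $n_i=\min\{\lambda-c_i,\ \kappa_i+y_i\}\ge0$ on fractional atoms and $n_i=0$ elsewhere. The vector $n$ is supported on $U$, and $n=0$ in the nonnegative case. With sums over fractional atoms,
\begin{equation}\label{eq:n}
\norm n^2\le\norm n^2-2\ip yn\le\sum(\kappa_i^2-y_i^2)\le\frac{\Theta^2}3,\qquad\Theta^2:=\sum(2\kappa_i+y_i)^2 .
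\end{equation}
The last inequality uses $(2\kappa+y)^2-3(\kappa^2-y^2)=(\kappa+2y)^2$.

If $\kappa_i=0$, then $y_i=0$. If $\kappa_i>0$, then $i\in U$, and $c_i^0\ge-\lambda$ gives $\kappa_i\le-\alpha_i^0-e_i$. In that case $\kappa_i\le2\kappa_i+y_i\le v_i-2e_i$. By \eqref{eq:ve},
\begin{equation}\label{eq:theta}
\kappa_i\le\Theta\le(1+5\eta)\nu,\qquad\norm n\le2.1\,\nu .
\end{equation}
If $\alpha_i\alpha_i^0\ge0$ for all $i$, then $\kappa_i\le|e_i|$, and we have the stronger bound $\Theta\le4\eta\nu$.

Let $E$ be the set of fractional atoms with $c_i+n_i<\lambda$. On $E$, identity \eqref{eq:chi} gives $c_i+n_i=\chi_i+\kappa_i+\alpha_i$, so that
\[
g_i:=\lambda-\chi_i-\kappa_i=\alpha_i+(\lambda-c_i-n_i)>\alpha_i .
\]
Adding $m_i\in\{-\alpha_i,\ g_i-\alpha_i\}$ to both entries of $(\alpha_i,c_i+n_i)$ produces either $(0,\chi_i+\kappa_i)$ or $(g_i,\lambda)$. Both satisfy the $i$th optimality condition in \eqref{eq:kkt}.

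In the signed case $g_i\le\rho:=2\lambda$. In the nonnegative case $E\subseteq F$ and $g_i+e_i=\tau_i-\alpha_i^0\le\omega$. Hence both $g_i$ and $|g_i+e_i|$ are at most $\rho:=\omega+2\eta\nu\le3\bar\nu$.

\paragraph{Step 3: Balancing}
Define
\[
\ell:=2(G-I)y+4(\lambda\one-W^\top x)=2(G-I)v+4(\lambda\one-c^0-\alpha^0).
\]
For $i\in E$ we have $\ell_i=2((G-I)v)_i+4(g_i+\kappa_i+e_i)$. Thus
\begin{equation}\label{eq:ell}
|\ell_i|\le6\rho\quad\text{(nonnegative)},\qquad|\ell_i|\le8\lambda+4\Theta+11\eta\nu\quad\text{(signed)}.
\end{equation}
Consider three affine functions of $\pi\in[0,1]^E$:
\[
\sum_Ea_i(\pi_ig_i-\alpha_i),\qquad\sum_E\ell_i(\pi_ig_i-\alpha_i),\qquad\sum_E\big(\pi_i(g_i-\alpha_i)^2+(1-\pi_i)\alpha_i^2\big).
\]
At $\pi_i=\alpha_i/g_i$ the first two vanish, and the third equals $\sum_E\alpha_i(g_i-\alpha_i)\le D(\alpha,r)\le\nu^2/4$. The points of the cube that give these same three values form a nonempty polytope. A vertex of it has at most three coordinates outside $\{0,1\}$. Round each of those in a direction that does not increase the first function.

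Set $m_i=\pi_ig_i-\alpha_i$ on $E$ and $m_i=0$ elsewhere, and let $\alpha'=\alpha+m\ge0$. Then
\begin{equation}\label{eq:m}
\ip am\le0,\qquad\ip\ell m\le3\rho\max_E|\ell_i|,\qquad\norm m^2\le\nu^2/4+3\rho^2 .
\end{equation}

\paragraph{Step 4: An input whose code is $\alpha'$}
Let $T=U\cup\supp\alpha'$. Each $i\in T\setminus U$ belongs to $E$ and has $m_i=\lambda-c_i\ge\tau/2$. Therefore
\[
|T|\le|U|+4\norm m^2/\tau^2\le|J|+119\,\bar\nu^2/\tau^2\le t .
\]
Outside $T$ we have $m_i+n_i=-\alpha_i$. By Lemma~\ref{lem:rip}(a), \eqref{eq:basic} and \eqref{eq:m},
\begin{equation}\label{eq:mn}
\norm{m+n}_*\le\nu+\sqrt3\rho+\norm n\le7\bar\nu .
\end{equation}
The last step uses $n=0$ in the nonnegative case and $\rho\le2\bar\nu$ in the signed case.

Let $\zeta$ be given by Lemma~\ref{lem:rip}(b) for the vector $m+n$, and set
\[
r'=r+W(m+n)-\zeta,\qquad x'=W\alpha'+r' .
\]
On $T$ we have $W^\top r'=c+n+m$, so the optimality conditions hold there by Step 2. Outside $T$ we have $\alpha_i'=0$, and $c_i+n_i+m_i=\chi_i$ has slack at least $\tau/2$. The entry $\ip{w_i}{r'}$ differs from $\chi_i$ by at most $21\eta\bar\nu/\sqrt t<\tau/2$, so it has positive slack.

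Thus $\alpha'\in\Phi(x')$. Every code of $x'$ is supported on $T$, and $W_T$ is injective, so this code is unique. By \eqref{eq:m}, $\ip a{\alpha'}\le\ip a\alpha$.

\paragraph{Step 5: The size of the attack}
Since $D(\alpha',r')=0$, we have $\norm{x'-x}^2=Q_x(\alpha',r')$. Moreover $x+W\alpha'-r'=Wy+(\zeta-Wn)$, and on $T\supseteq\supp y$ we have $W^\top(\zeta-Wn)=(G-I)m-n$. Substituting into \eqref{eq:convex} gives the exact formula
\begin{equation}\label{eq:cost}
\norm{x'-x}^2=Q_x(\alpha,r)+\ip\ell m-2\ip yn+\norm{\zeta-Wn}^2 .
\end{equation}

In the nonnegative case $n=0$ and $\ip\ell m\le18\rho^2$. By \eqref{eq:mn},
\[
\norm\zeta^2\le2\eta^2(\nu+\sqrt3\rho)^2\le4\eta^2\nu^2+3\rho^2 .
\]
Since $\rho^2\le2\omega^2+8\eta^2\nu^2$, we obtain
\[
\norm{x'-x}^2\le(1+172\eta^2)\nu^2+42\omega^2 .
\]
This is case (ii), and \eqref{eq:omega} gives case (i).

In the signed case $\norm\zeta\le C\eta(\nu+\lambda)$ and $\norm{Wn}^2\le(1+\eta)\norm n^2$. Inserting \eqref{eq:n}, \eqref{eq:ell} and \eqref{eq:m} into \eqref{eq:cost} yields
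\[
\norm{x'-x}^2\le\nu^2+(1+\eta)\frac{\Theta^2}3+C\Theta(\eta\nu+\lambda)+C(\eta\nu+\lambda)^2 .
\]
The bounds $\Theta\le(1+5\eta)\nu$ and $\Theta\le4\eta\nu$ give the two claims in (iii). This proves the lemma.

For the theorem, a minimizer has $\alpha\in\cU$, hence $\alpha'\in\cU$. Steps 2 and 3 compute $\alpha'$ by linear programming, without knowledge of $\tau$, $t$ or $\eta$. By \eqref{eq:kkt}, the inputs with code $\alpha'$ form a polyhedron, so the closest one to $x$ is found by a convex quadratic program. \qed

\subsection{Proof for Theorem~\ref{thm:np}}\label{app:np}

We use the following known result \cite{chlebik}. There is $\epsilon_0\in(0,1)$ such that, given a $3$-regular graph on $N$ vertices and an integer $M\le N$, it is NP-hard to decide whether its independence number is at least $M$ or at most $M-\epsilon_0N$.

\paragraph{Construction}
Choose a rational $\beta\in[\eta/8,\eta/4]$ for which $\sqrt{1-3\beta^2}$ is rational; such numbers are dense. Note that $\beta\le1/8$. Take one standard basis vector $f_v$ for each vertex and $f_e$ for each edge, and define the atoms
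\[
w_e=f_e,\qquad w_v=\sqrt{1-3\beta^2}\,f_v+\beta\sum_{e\ni v}f_e .
\]
The adjacency matrix has norm $3$ and the incidence matrix has norm $\sqrt6$, so $\norm{G-I}\le3\beta^2+\sqrt6\beta\le\eta$.

Set $\lambda=1$, and let $x$ solve $\ip{w_v}x=0$ and $\ip{w_e}x=1-\beta$ for all $v$ and $e$. Then $\alpha^0=0$ and $r^0=x$. Let $\cU=\{\alpha:\sum_v\alpha_v\ge M\}$. Rescaling $x$, $\lambda$ and $M$ together places the input in the unit ball, if desired.

\paragraph{Large independent set}
Let $\alpha$ be the indicator of an independent set of size $M$, and put $r=x+W\alpha$. Then $\ip{w_v}r=1$ on the set, $\ip{w_v}r\le3\beta^2$ on the other vertices, and $\ip{w_e}r\le1$ on the edges. Hence $\alpha\in\Phi(x+2W\alpha)$, and $\nu^*(x)^2\le4M$.

\paragraph{No large independent set}
Let $x'$ have a code $\alpha\in\cU$ and residual $r$. Put $u=W\alpha-(r-x)$ and $z=W^\top u$. By \eqref{eq:energy},
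\[
\norm{x'-x}^2\ge4M+\norm u^2\ge4M+\norm z^2/2 .
\]
The entries of $G$ are nonnegative, and $r\in\cP$. For every vertex $v$ and edge $e=\{v,v'\}$ this gives
\[
z_v\ge\alpha_v-1,\qquad z_e\ge\alpha_e+\beta(\alpha_v+\alpha_{v'}-1).
\]
If $\alpha_v>0$, then $\ip{w_v}r=1$, and so
\[
\alpha_v=1+z_v-\beta^2\sum_{v'\sim v}\alpha_{v'}-\beta\sum_{e\ni v}\alpha_e .
\]

Call $v$ \emph{good} if $|z|\le1/8$ at $v$ and its neighbors, and $z_e\le\beta/4$ on its three edges. At most $(256+32/\beta^2)\norm z^2\le36\norm z^2/\beta^2$ vertices are not good. A good vertex with $\alpha_v>0$ satisfies
\[
\alpha_v\ge\tfrac78-\tfrac{27}8\beta^2-\tfrac{15}4\beta^2>\tfrac34 .
\]
Two such vertices cannot be adjacent, because their edge would have $z_e>\beta/2$. There are thus at most $M-\epsilon_0N$ of them, and
\[
M\le\sum_{v:\alpha_v>0}(1+z_v)\le M-\epsilon_0N+36\norm z^2/\beta^2+\sqrt N\norm z .
\]
It follows that $\norm z^2\ge\epsilon_0^2\beta^2N/72$. Hence $\nu^*(x)^2\ge4M(1+\epsilon_0^2\beta^2/576)$. Since $\beta\ge\eta/8$, the theorem follows. \qed

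\subsection{Proof for Theorem~\ref{thm:sep}}\label{app:sep}

Let $S=\{1,\dots,k\}$, and fix a set $S'$ of $k$ atoms in the second half. Write $x_B=k^{-1/2}\sum_{i\in B}w_i$, so that $x=x_S$. With probability $1-o(1)$, the dictionary has the RIP of order $Ck$ with $\eta=o(1)$, for any fixed $C$. Hoeffding's inequality conditional on $w_i$ and a union bound give, with the same probability,
\begin{equation}\label{eq:hoeff}
\ip{w_i}{x_B}=k^{-1/2}\,\one\{i\in B\}+o(\lambda)\qquad\text{uniformly in }i\text{ and }B\in\{S,S'\}.
\end{equation}
Here we used $\sqrt{\log p/d}=o(\lambda)$. Likewise, the coherence $\mu=\max_{i\ne j}|G_{ij}|$ is $O(\sqrt{\log d/d})$.

\paragraph{Part (i)}
Let $\norm{x'}\le3$. Counting, applied to $x'$ and to its residual, shows that $\sigma(W^\top x'-\lambda\one)$ and every code $\alpha$ of $x'$ are $O(k)$-sparse. In particular the code is unique and $\norm\alpha=O(1)$. By \eqref{eq:kkt},
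\[
\alpha=\sigma\big(W^\top x'-\lambda\one-(G-I)\alpha\big).
\]
Restricting to the union of their supports shows that the two representations differ by at most $\eta\norm\alpha$ in norm. The classifier $a$ has norm $O(1)$ on that union, so the outputs differ by $O(\eta)$.

Now let $\norm\delta\le1$, and let $B$ be the set of $O(k)$ units outside $S$ that are active at $x+\delta$. Using \eqref{eq:hoeff} and the inequality $\sigma(|z|-\lambda')\le z^2/(4\lambda')$ with $\lambda'=(1-o(1))\lambda$,
\[
h_{\rm ff}(x+\delta)\ge\ip x{x+\delta}-\tfrac14-(1+o(1))\norm{W_B^\top\delta}^2 .
\]
Put $\theta=|\ip x\delta|\le\norm{W_S^\top\delta}$. The RIP gives $\theta^2+\norm{W_B^\top\delta}^2\le(1+\eta)\norm\delta^2$, and therefore
\[
h_{\rm ff}(x+\delta)\ge\tfrac34-\theta+\theta^2-\norm\delta^2-o(1)\ge\tfrac12-\norm\delta^2-o(1).
\]
Conversely, fix a small $\epsilon>0$ and take $x'=\frac12x_S+(\frac12+\epsilon)x_{S'}$. By \eqref{eq:hoeff}, $h_{\rm ff}(x')=-\epsilon+o(1)$, while $\norm{x'-x}^2=\frac14+(\frac12+\epsilon)^2+o(1)$. Both estimates transfer to $h_{\rm sc}$, which proves (i).

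The same argument applies to the signed encoder, with $\sigma(z-\lambda)$ replaced by soft thresholding. That map is $1$-Lipschitz, is at least $z-\lambda$, and has absolute value $\sigma(|z|-\lambda)$.

\paragraph{Part (ii)}
The dictionary is $(\eta,2)$-regular at $x$. Active atoms have zero gap, and an inactive atom has
\[
\tau_i=\lambda-\ip{w_i}x+((G-I)\alpha^0)_i\le2\lambda+O(\eta).
\]
Thus $\tau_{\max}=o(1)$, and Theorem~\ref{thm:main}(ii) gives $\nu_0(x)=\nu^*(x)-o(1)$.

\paragraph{Part (iii)}
To certify radius $\nu$, the verifier checks that
\[
\max_{i>p/2}\ip{w_i}x\le\lambda/2,\qquad\nu\sqrt\mu\le\lambda/4,\qquad\norm x^2-\tfrac14-\nu\norm x-4\nu^2>0 .
\]
To see that it is sound, let $\norm\delta\le\nu$ and $f=\sigma(W^\top\delta-\frac\lambda2\one)$. Then
\[
\norm f^2+\tfrac\lambda2\norm f_1=\ip{Wf}\delta\le\nu\big(\norm f+\sqrt\mu\,\norm f_1\big),
\]
so $\norm f_1\le\nu^2/\lambda$ by the second condition. By the first condition, the atoms of the second half lower the output by at most $\norm f_1/\sqrt k\le4\nu^2$. The third condition then gives $h_{\rm ff}(x+\delta)>0$. All three checks pass with probability $1-o(1)$ when $\nu$ is a small constant times $(d/\log d)^{1/4}/\sqrt k$, a quantity that tends to zero.

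\paragraph{Hardness}
It suffices to treat small $\epsilon$, so assume $d^{1/4+\epsilon}/\sqrt k\le1$. Take an instance of Assumption~\ref{ass} with $n_1=d$, $n_2=d^2$, $k_1=\lceil d^{1/2-\epsilon}\rceil$ and $k_2=4k$. Use it, scaled by $1/\sqrt d$, as the second half of $W$, and draw the first half independently. In the uniform case $W$ has the distribution of the theorem.

In the planted case, let $\delta$ equal $3\lambda\sqrt d/k_1$ on the planted rows and zero elsewhere. Then
\[
\norm\delta=3\lambda\sqrt{d/k_1}<d^{1/4+\epsilon}/\sqrt k ,
\]
and each of the $4k$ planted atoms has $\ip{w_i}\delta=3\lambda$. The first half of $W$ is independent of the instance. With probability $1-o(1)$, estimate \eqref{eq:hoeff} therefore still holds for $B=S$, and $\ip{w_i}\delta=o(\lambda)$ for all $i\le p/2$. Hence
\[
h_{\rm ff}(x+\delta)\le\tfrac34-4k\cdot\frac{2\lambda}{\sqrt k}+o(1)=-\tfrac54+o(1).
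\]
A sound verifier thus certifies the stated radius with probability $o(1)$ in the planted case. By Assumption~\ref{ass}, the same holds in the uniform case. \qed

\end{document}
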